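# THE PIVOTAL POWER FOR PMLEs OF ROUGH DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density $f$ on $[0,1]$, bounded away from zero and Hölder of known order $m\le 1/2$, is estimated by maximum likelihood with the Hölder seminorm of $f^a$, $0<a<1$, as the penalty. Over Hölder balls of such densities, a non-random penalizing coefficient can give the minimax Hellinger rate if and only if $a=1-m$. For the other powers, including the square root when $m<1/2$, the best worst-case rate with such a coefficient is exactly the slower one given by bracketing entropy.

## 1. Introduction

This paper asks whether the rate of a penalized maximum likelihood estimate (PMLE) of a rough density depends on which power of the density is penalized. We show that it does, and we find the right power.

Good and Gaskins [9] put the roughness penalty on the square root of the density, and Silverman [17] put it on the logarithm. For densities bounded away from zero and infinity, Hölder balls on all these scales have entropies of the same order. The entropy theory of PMLEs (Shen and He [16], van de Geer [19]) therefore does not distinguish between them.

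Shen and He penalize the Hölder seminorm of order $m$ of the square root. They obtain the Hellinger rates $n^{-m/2}$ for $m<1/2$ and $n^{-1/4}(\log n)^{1/2}$ for $m=1/2$, and describe their rates as optimal. However, the minimax rate $n^{-m/(2m+1)}$ is faster in both cases. Birgé and Massart [3] showed that maximum likelihood over a specially constructed subset of a Hölder ball can be about as slow as $n^{-m/2}$. For some other classes of large entropy, likelihood and least squares estimates are minimax, at least up to logarithms (Han [10], Kur, Dagan and Rakhlin [13]). None of these results determines the rate of the estimate in [16].

Let $Y_1,\dots,Y_n$ be independent with density $f$ on $[0,1]$, law $P$ and empirical measure $P_n$. For a known $0<m\le1/2$ put
$$J(v)=\sup_{x\ne y}|v(x)-v(y)|/|x-y|^m .$$
Given $0<a<1$ and $\lambda>0$, let $\hat f_\lambda$ be a measurable maximizer of
$$P_n\log\varphi-\lambda J(\varphi^a)/a \tag{1.1}$$
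over all continuous densities $\varphi$ on $[0,1]$. A maximizer exists by the Arzelà–Ascoli theorem, since $\varphi^a\le1+J(\varphi^a)$. For $a=1/2$ it is the estimate of [16] with coefficient $2\lambda$. Write
$$h(\varphi,f)=\|\varphi^{1/2}-f^{1/2}\|_2,\qquad R_n(\lambda,f)=E_f\,h^2(\hat f_\lambda,f).$$
For $B>0$, let $\mathscr F_B$ be the set of densities with $J(f)\le B$ and $f\ge1/(1+B)$. Put
$$\varepsilon_n=n^{-m/(2m+1)},\qquad \rho_n=\begin{cases}n^{-m}&\text{if } m<1/2,\\ n^{-1/2}\log n&\text{if } m=1/2.\end{cases}$$
The minimax risk over $\mathscr F_B$ has order $\varepsilon_n^2$ (see [18]), and $\rho_n$ is the square of the rate in [16].

We find a constant $\kappa_m\in(0,\infty)$ such that the risk at $f\in\mathscr F_B$ is governed by the *critical coefficient*
$$\lambda_n^*(f)=\kappa_m\,\rho_n\int_0^1 f^{\,1-m-a}. \tag{1.2}$$
Above this value,
$$R_n(\lambda,f)\le C\big(\varepsilon_n^2+\lambda-\lambda_n^*(f)\big).$$
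Compared with the bound $\max(\rho_n,\lambda)$ of [16], the minimax risk replaces $\rho_n$, and only the excess of $\lambda$ is paid for. We also prove lower bounds on both sides of $\lambda_n^*(f)$.

The critical coefficient is pivotal, that is, free of $f$, precisely when $a=1-m$. This leads to the following alternative for non-random coefficients.

* If $a=1-m$, the PMLE is rate-minimax over $\mathscr F_B$ if and only if $\lambda_n=\kappa_m\rho_n+O(\varepsilon_n^2)$. The choice $\lambda_n=\kappa_m\rho_n$ works for all $B$ at once.
* If $a\ne1-m$, then $\inf_\lambda\sup_{f\in\mathscr F_B}R_n(\lambda,f)\asymp\rho_n$.

For every $a\in(0,1)$, a plug-in estimate of (1.2) gives the minimax rate over $\mathscr F_B$.

Sharp thresholds for a penalty are known in model selection (Birgé and Massart [4]) and for the Lasso (Bellec [2]). Bounding the loss from both sides by comparing values of the criterion is in the spirit of Chatterjee [6]. Here the threshold is the cost of a transport problem with a concave cost function, and it must be located to within $\varepsilon_n^2$, which is of smaller order than the threshold itself. For this we adapt the no-crossing rule of McCann [14], the quasi-stability and tail arguments of Holroyd, Janson and Wästlund [11], and the control of boundary mass by oscillation used by Goldman and Trevisan [7].

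Section 2 treats the transport problem and Section 3 the estimates. Section 4 returns to the square root and shows what changes at $m=1/2$ when the density may vanish.

## 2. Transport properties of the empirical measure

The following assumption is in force in Sections 2 and 3.

**ASSUMPTION 2.1.** $0<m\le1/2$, $0<a<1$, $B>0$ and $f\in\mathscr F_B$.

It implies $f\le1+B$. The positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$ and $\asymp$, depend only on $m,a,B$. We take $n\ge n_0(m,a,B)$, although Lemma 2.1 and Lemma 2.2(i) hold for all $n\ge 1$. Put
$$s_n=n^{-1/(2m+1)},\qquad e(s)=s^m(ns)^{-1/2}.$$
The function $e$ is non-increasing, $e(s_n)=1/(ns_n)=\varepsilon_n^2$, and $e(s)\le1/(ns)$ for $s\le s_n$.

Let $U$ be Lebesgue measure on $[0,1]$. Define the signed measures
$$\xi=f^{-a}(P_n-P),\qquad \mu=\xi-\xi[0,1]\,U.$$
For an interval $I$, let $\operatorname{osc}(I)$ be the supremum of $|\mu(I')|$ over its subintervals. For fixed $q\ge1$,
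$$E\operatorname{osc}(I)^q\le C_q(|I|/n)^{q/2}\qquad\text{if } q\le2\ \text{ or }\ |I|\ge c/n. \tag{2.1}$$
Indeed, after symmetrization and given the sample, $\xi(I')$ is an increment of a random walk with $nP_n(I)$ steps of size at most $C/n$. The inequalities of Doob and Khintchine and the binomial moments give (2.1) for $\xi$, and hence for $\mu$. Comparing the second and fourth moments gives
$$E|\mu(I)|\ge c(|I|/n)^{1/2}\qquad\text{if } 1/n\le|I|\le c. \tag{2.2}$$

For a signed measure $\nu$ on $[0,1]$, let
$$N_s(\nu)=\sup\Big\{\int v\,d\nu:\ J(v)\le1,\ \|v\|_\infty\le s^m\Big\}.$$
This norm is continuous and non-decreasing in $s$, and $N_s(\nu)\le s^m\|\nu\|_{TV}$. If $\nu$ is carried by a subinterval, $v$ need only be defined there.

We use two standard facts about optimal transport [20]. Write $r=|x-y|$. Let $\nu[0,1]=0$, and let $\omega$ be continuous, increasing and concave with $\omega(0)=0$. A *plan* is a measure $\pi(dx,dy)$ with marginals $\nu^+$ and $\nu^-$. First,
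$$T_\omega(\nu):=\min_\pi\int\omega(r)\,d\pi=\max\Big\{\int v\,d\nu:\ |v(x)-v(y)|\le\omega(r)\text{ for all }x,y\Big\}.$$
Second, any points $(x,y)$ and $(x',y')$ in the support of an optimal plan satisfy
$$\omega(|x-y|)+\omega(|x'-y'|)\le\omega(|x-y'|)+\omega(|x'-y|). \tag{2.3}$$
Optimal plans are chosen measurably.

We need the two costs
$$\omega_s(r)=r^m+s^m-(r+s)^m,\qquad \chi_s(r)=\begin{cases}r^m&\text{if } r\le s,\\(1+m-ms/r)s^m&\text{if } r>s.\end{cases}$$
Both are strictly increasing, strictly concave and at most $\min(r^m,2s^m)$. Hence $T_{\omega_s}(\nu)$ and $T_{\chi_s}(\nu)$ are at most $N_s(\nu)$. Also $W(\nu):=T_{\chi_1}(\nu)=N_1(\nu)$ is the transport cost for $r^m$. By concavity, $\omega_s\le s^m$ and
$$(2^m-1)\min(r^m,s^{m-1}r)\le r^m-\omega_s(r)\le s^{m-1}r. \tag{2.4}$$
We abbreviate
$$N_s=N_s(\mu),\qquad T_s=T_{\omega_s}(\mu),\qquad \Lambda(s)=EN_s.$$
Given a partition of $[0,1]$ into intervals, $x\not\sim y$ means that $x$ and $y$ lie in different cells.

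**LEMMA 2.1.** *There is $\gamma=\gamma(m)>0$ with $2\gamma^m<1$ and the following property. Let $0<t\le s\le1$, and let $\pi$ be optimal for $\mu$ and the cost $\omega_s$ or $\chi_s$. For every closed interval $I$ with $|I|\le\gamma t$,*
$$\pi(x\in I,\ r\ge t)\le\operatorname{osc}(I),\qquad \pi(y\in I,\ r\ge t)\le\operatorname{osc}(I). \tag{2.5}$$
*Consequently, for every non-random partition into $k$ intervals,*
$$E\pi(r\ge t)\le C(nt)^{-1/2},\qquad E\pi(r<t,\ x\not\sim y)\le Ck(t/n)^{1/2}. \tag{2.6}$$

**Proof.** The function $\theta(u)=2(1+u)^m-(2+u)^m-u^m$ is positive and strictly decreasing, and $\theta(0)=2-2^m$. Choose $\gamma$ with $2\gamma^m<\theta(0)-\theta(1)$. We have
$$2\omega_s(t)-\omega_s(2t)=t^m\big(\theta(0)-\theta(s/t)\big),\qquad 2\chi_s(t)-\chi_s(2t)\ge t^m\theta(0).$$
By subadditivity, either cost $\omega$ therefore satisfies
$$2\omega(t)>\omega((2+\gamma)t)+\omega(\gamma t). \tag{2.7}$$

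Consider the compact set of those $x\in I$ for which $(x,y)\in\operatorname{supp}\pi$ for some $y$ with $|x-y|\ge t$. We may assume that it is non-empty. Let $I'=[x_1,x_2]$ be its convex hull. We claim that no $(x',y')\in\operatorname{supp}\pi$ has $y'\in I'$ and $x'\notin I'$.

Suppose otherwise, say with $x'>x_2$. Take $(x_2,y_2)\in\operatorname{supp}\pi$ with $u=|x_2-y_2|\ge t$, and put $u'=x'-y'$.

If $u'\ge t$, then (2.3) gives
$$\omega(u)+\omega(u')-\omega(u+u'+\gamma t)\le\omega(\gamma t).$$
The left side is non-decreasing in $u$ and $u'$, so this contradicts (2.7).

If $u'<t$, then $y_2\notin[y',x']$. When $y_2>x'$, exchanging partners shortens both pairs. When $y_2<y'$, it preserves the sum of the two lengths and strictly decreases the smaller one. Both cases contradict (2.3), and the claim follows.

Since $|I'|<t$, the claim gives
$$\mu(I')=\pi(x\in I',\ y\notin I')\ge\pi(x\in I,\ r\ge t).$$
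The other half of (2.5) is symmetric.

The first bound in (2.6) follows from (2.1) by covering $[0,1]$ with $\lceil1/(\gamma t)\rceil$ intervals. If $u\le r<2u$ and $x\not\sim y$, then $x$ is within $2u$ of a division point. By (2.5) with $u$ in place of $t$, such pairs have expected mass at most $Ck(u/n)^{1/2}$. Summing over $u=t/2,t/4,\dots$ gives the second bound. ∎

**LEMMA 2.2.** *Let $0<s\le1$ and $K=3^{1/m}$.*

(i) *Fix $A\ge1$ and a non-random partition into at most $A/s$ intervals $Q$. Then*
$$T_s\le N_s\le\sum_QN_s(\mu|_Q)\le\sum_QN_{As}(\mu|_Q),$$
*and the expectations of the extreme terms differ by at most $C_Ae(s)$. In particular, $\Lambda(As)\le\Lambda(s)+C_Ae(s)$.*

(ii) *If $1/n\le s\le c$, then $\Lambda(Ks)\ge\Lambda(s)+ce(s)$.*

(iii) *Each of $N_s$ and $T_s$ deviates from its mean by more than $\tau e(s)$ with probability at most $2\exp(-c\tau^2/s)$.*

**Proof.** (i) The chain of inequalities is clear. Let $\pi$ be optimal for $\omega_s$, and let $v$ be admissible for $N_{As}$ on each cell separately. If $r<s$ and $x,y$ share a cell, then $v(x)-v(y)\le\omega_s(r)+s^{m-1}r$ by (2.4). In all cases, $v(x)-v(y)\le2A^ms^m$. Hence
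$$\sum_QN_{As}(\mu|_Q)\le T_s+s^{m-1}\int_0^s\pi(r\ge t)\,dt+2A^ms^m\big[\pi(r\ge s)+\pi(r<s,\ x\not\sim y)\big].$$
Now apply (2.6).

(ii) Let $t=Ks$, and let $\pi$ be optimal for $\chi_t$. Since $t^m=3s^m$,
$$N_t-N_s\ge\int\big(\chi_t(r)-\min(r^m,2s^m)\big)\,d\pi\ge s^m\pi(r\ge t).$$
For a partition into $k$ equal cells,
$$\sum_Q|\mu(Q)|\le2\pi(r\ge t)+2\pi(r<t,\ x\not\sim y).$$
By (2.2) and (2.6),
$$E\pi(r\ge t)\ge(k/n)^{1/2}\big(c-C(kt)^{1/2}\big).$$
Take $k=\lfloor1/(At)\rfloor$ with a large constant $A$.

(iii) Changing one observation changes either variable by at most $Cs^m/n$. The bounded differences inequality [15] gives the result. ∎

Put $\psi(u)=u^{1/2-m}$ if $m<1/2$, and $\psi(u)=1+\log u$ if $m=1/2$. Summing (i) and (ii) over the scales $t,Kt,K^2t,\dots$ gives
$$\Lambda(s_n)-\Lambda(t)+\varepsilon_n^2\asymp\varepsilon_n^2\,\psi(s_n/t)\qquad\text{for } 1/n\le t\le s_n. \tag{2.8}$$
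Since $\Lambda(1/n)\le Cn^{-m}$, it follows that $\Lambda(s_n)\asymp\rho_n$.

When $f$ is uniform, write $G_n$ for $\mu=P_n-U$ and $\ell_n(s)$ for $\Lambda(s)$. These do not depend on $a$.

**THEOREM 2.1.** *There is $\kappa_m\in(0,\infty)$, depending only on $m$, such that*
$$EW(G_n)=\begin{cases}\kappa_mn^{-m}+O(n^{-1/2})&\text{if } m<1/2,\\ 2\kappa_m\,n^{-1/2}\log n+O(n^{-1/2})&\text{if } m=1/2.\end{cases}$$
*With this constant in (1.2), and under Assumption 2.1,*
$$|\Lambda(s_n)-\lambda_n^*(f)|\le C\varepsilon_n^2. \tag{2.9}$$

**Proof.** *Step 1: scaling.* Take a uniform sample of size $jn$ and $j$ equal cells. Stretching a cell $Q$ onto $[0,1]$ gives
$$EN_{1/j}(G_{jn}|_Q)=j^{-1-m}\,EN_1\Big(n^{-1}\sum_{i\le\nu}\delta_{X_i}-U\Big).$$
Here the $X_i$ are independent and uniform, and $\nu$ is an independent binomial variable with parameters $jn$ and $1/j$. Since $E|\nu-n|\le n^{1/2}$, Lemma 2.2(i) yields, uniformly in $j,n\ge1$,
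$$\ell_{jn}(1/j)=j^{-m}\big(\ell_n(1)+O(n^{-1/2})\big). \tag{2.10}$$

*Step 2: the uniform density, $m<1/2$.* Summing Lemma 2.2(i) over $s,2s,4s,\dots$ gives
$$0\le\ell_n(1)-\ell_n(s)\le Ce(s).$$
By (2.10), the numbers $w_n=n^m\ell_n(1)$ therefore satisfy $w_{jn}=w_n+O(n^{m-1/2})$. Comparing $w_n$ and $w_j$ with $w_{jn}$ shows that $w_n=\kappa_m+O(n^{m-1/2})$ for some $\kappa_m$. This proves the expansion of $EW(G_n)=\ell_n(1)$, and also that $\ell_n(s_n)=\kappa_m\rho_n+O(\varepsilon_n^2)$.

*Step 3: the uniform density, $m=1/2$.* Let $j\le n$ be a power of 2. Let $\Pi$ average functions and measures over $j$ equal cells. We claim that
$$\ell_n(1)=\ell_n(1/j)+EW(\Pi G_n)+O(n^{-1/2}). \tag{2.11}$$
Writing $v=\Pi v+(v-\Pi v)$ gives $W(G_n)\le W(\Pi G_n)+\sum_QN_{1/j}(G_n|_Q)$. With Lemma 2.2(i), this is one half of (2.11).

For the other half, let $v$ be admissible for $N_{1/j}$ and let $J(w)\le1$. Then $z=v+\Pi w$ satisfies
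$$z(x)-z(y)\le r^{1/2}+4j^{-1/2}\,1\{x\not\sim y\}.$$
Integrating against an optimal plan for $\chi_1$ gives
$$N_{1/j}(G_n)+W(\Pi G_n)\le W(G_n)+4j^{-1/2}\pi(x\not\sim y).$$
By (2.6), $E\pi(x\not\sim y)\le C(j/n)^{1/2}$, and (2.11) follows.

For a dyadic interval $Q$ with halves $Q',Q''$, put
$$d_Q=G_n(Q')-G_n(Q''),\qquad H_Q=|Q|^{-1}(1_{Q'}-1_{Q''})\,U.$$
Then $\Pi G_n=\sum_{|Q|>1/j}d_QH_Q$ and $W(H_Q)\le|Q|^{1/2}$. With independent standard normal variables $\eta_Q$, define
$$\Gamma(j)=EW\Big(\sum_{|Q|>1/j}|Q|^{1/2}\eta_QH_Q\Big).$$

Given the number $\nu_Q$ of observations in $Q$, the variable $nd_Q$ is a sum of $\nu_Q$ independent signs. As in [12], generate these sums level by level as quantile transforms of the $\eta_Q$. The distribution functions of a sum of $\nu$ signs and of $N(0,\nu)$ are at $L_1$-distance at most 1 (Goldstein [8]). Moreover, $\nu_Q$ is independent of $\eta_Q$, and $E|\nu_Q^{1/2}-(n|Q|)^{1/2}|\le1$. Thus $E|nd_Q-(n|Q|)^{1/2}\eta_Q|\le2$, and
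$$|n^{1/2}EW(\Pi G_n)-\Gamma(j)|\le2n^{-1/2}\sum_{|Q|>1/j}|Q|^{1/2}\le C.$$
Together with (2.11), this gives
$$n^{1/2}\ell_n(1)=n^{1/2}\ell_n(1/j)+\Gamma(j)+O(1). \tag{2.12}$$

If $j\le n<2j$, then $\ell_n(1/j)\le2j^{-1/2}$, so $n^{1/2}\ell_n(1)=\Gamma(j)+O(1)$. Now take $n=jj'$ in (2.12), where $j'$ is also a power of 2, and use (2.10). We get
$$\Gamma(jj')=\Gamma(j)+\Gamma(j')+O(1).$$
A sequence that is additive up to a bounded error is linear up to a bounded error. Hence $\Gamma(j)=2\kappa_m\log j+O(1)$ for some $\kappa_m$, which proves the expansion of $EW(G_n)$. Taking $j\asymp n^{1/2}$ in (2.12) and using Lemma 2.2(i), we again obtain $\ell_n(s_n)=\kappa_m\rho_n+O(\varepsilon_n^2)$.

In both cases $\kappa_m>0$, because $\ell_n(s_n)\asymp\rho_n$ and $\varepsilon_n^2=o(\rho_n)$.

*Step 4: a general density.* Let $s=s_n$. Divide $[0,1]$ into $k=\lceil1/s\rceil$ intervals $Q$ with $P(Q)=1/k$. Since $E|\xi[0,1]|\le Cn^{-1/2}$, Lemma 2.2(i) gives
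$$\Lambda(s)=\sum_QEN_s(\xi|_Q)+O(\varepsilon_n^2).$$
Let $f_Q=1/(k|Q|)$, so that $f/f_Q=1+O(s^m)$ on $Q$. Let $F$ be the distribution function of $f$, and form $G_n$ from the uniform sample $F(Y_i)$. The substitution
$$u(F(x))=f_Q^{a+m}f(x)^{-a}v(x)$$
turns $f_Q^{a+m}\int_Qv\,d\xi$ into $\int_{F(Q)}u\,dG_n$.

Let $A$ be a large constant. If $J(v)\le1$ and $|v|\le s^m$, then $J(u)\le1+Cs^m$ and $|u|\le(As)^m$. Conversely, if $J(u)\le1$ and $|u|\le(s/A)^m$, then $J(v)\le1+Cs^m$ and $|v|\le s^m$. Therefore
$$(1+Cs^m)^{-1}N_{s/A}(G_n|_{F(Q)})\le f_Q^{a+m}N_s(\xi|_Q)\le(1+Cs^m)\,N_{As}(G_n|_{F(Q)}).$$
The expectations of the two outer norms do not depend on $Q$. By Lemma 2.2(i), both equal $k^{-1}(\ell_n(s)+O(\varepsilon_n^2))$. Finally,
$$\sum_Qk^{-1}f_Q^{-a-m}=\int f^{1-m-a}+O(s^m),\qquad s^m\ell_n(s)\le C\varepsilon_n\rho_n\le C\varepsilon_n^2.$$
This proves (2.9). ∎

**Remark.** For $m<1/2$, the leading term is the one-sample form of limits in Barthe and Bordenave [1] and in [7]. It is the remainder estimate that matters below.

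For $m=1/2$, the existence of a limit is left open in [7], which treats two samples. That preprint quotes the order $(\log n/n)^{1/2}$ per point. Theorem 2.1 and Jensen's inequality show that the order is at least $n^{-1/2}\log n$, in agreement with the upper bound in [5]. This can also be checked directly. A sum of hat functions on dyadic intervals $Q$, with heights $\pm|Q|^{1/2}$, has bounded seminorm $J$. With suitable signs, each of about $\log_2n$ levels contributes a multiple of $n^{-1/2}$.

## 3. Convergence properties of the estimates

Write $g=f^a$, $\hat g=\hat f_\lambda^{\,a}$ and $\hat h=h(\hat f_\lambda,f)$. By (1.1),
$$\hat M:=P_n\log(\hat g/g)-\lambda J(\hat g)$$
is the maximum of $P_n\log(w/g)-\lambda J(w)$ over continuous $w\ge0$ with $\int w^{1/a}=1$. Let $p=\min(2,1/a)$, and let $q$ be its conjugate exponent. With $d=|\hat f_\lambda^{1/2}-f^{1/2}|$ we have $|\hat g-g|\le C(d+d^{2/p})$. Hence
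$$\|\hat g-g\|_p\le C\hat h. \tag{3.1}$$

**LEMMA 3.1.** *Let $1/n\le s\le s_n$.*

(i) *There are non-negative random variables $Z_s,V_s$, with $EZ_s^2\le C/(ns)$ and $EV_s\le Ce(s)$, such that for all $\lambda>0$*
$$\hat M\le(N_s-\lambda)J(\hat g)+Z_s\hat h+V_s-c\hat h^2.$$

(ii) *Let the function $g_1$ and the number $L\ge J(g_1)/(2^m-1)$ be non-random. Suppose that $\delta=\|g_1-g\|_\infty+2Ls^m\le c$. There is a random variable $V'\ge0$, with $EV'\le C(\delta^2+1/n)$, such that for all $\lambda>0$*
$$\hat M\ge L(T_s-\lambda)-V'.$$

**Proof.** (i) For $x,y\ge0$, the weighted arithmetic–geometric mean inequality gives
$$x^ay^{1-a}\le ax+(1-a)y-\min(a,1-a)(x^{1/2}-y^{1/2})^2.$$
Since $\log u\le u-1$, it follows that
$$P_n\log(\hat g/g)\le\int\hat g\,d\xi+\int\hat f_\lambda^{\,a}f^{1-a}-1\le\int\hat g\,d\xi-c\hat h^2.$$

Let $\pi$ be optimal for $\mu$ and $\chi_s$. Let $\Pi$ average over $k=\lceil1/(\gamma s)\rceil$ equal cells, and define a step function $\zeta$ by
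$$\int\zeta v=\xi[0,1]\int v+\int_{r\ge s}\big(\Pi v(x)-\Pi v(y)\big)\,d\pi\qquad\text{for all } v.$$
For $r<s$ we have $\hat g(x)-\hat g(y)\le J(\hat g)\chi_s(r)$. For $r\ge s$, replacing $\hat g$ by $\Pi\hat g$ changes this difference by at most $2(\gamma s)^mJ(\hat g)\le J(\hat g)\chi_s(r)$. Hence
$$\int\hat g\,d\xi\le N_sJ(\hat g)+\int\zeta(\hat g-g)+\int\zeta g.$$

By (2.5), $|\zeta|\le|\xi[0,1]|+k\operatorname{osc}(\bar Q)$ on each cell $Q$. So (2.1) gives $E\|\zeta\|_q^2\le C/(ns)$, and by (3.1) we may take $Z_s=C\|\zeta\|_q$.

Finally, since $\int g\,d\xi=0$,
$$\int\zeta g=\int(\Pi g-g)\,d\xi-\int_{r<s}\big(\Pi g(x)-\Pi g(y)\big)\,d\pi.$$
The first term has standard deviation at most $Cs^mn^{-1/2}$. The second is at most $Cs^m\pi(r<s,\ x\not\sim y)$ in absolute value. By (2.6), $V_s=|\int\zeta g|$ has mean at most $Ce(s)$.

(ii) Let $v$ attain the dual maximum for $T_s$, with $v(0)=0$, so that $|v|\le s^m$. Put
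$$\bar g(x)=s^{-1}\int_x^{x+s}g_1(\min(y,1))\,dy.$$
Then $\|\bar g-g_1\|_\infty\le Ls^m$ and $|\bar g(x)-\bar g(y)|\le J(g_1)\min(r^m,s^{m-1}r)$. By (2.4), $J(\bar g+Lv)\le L$.

Since $\|\bar g+Lv-g\|_\infty\le\delta$, there is a constant $\beta$ with $|\beta|\le\delta$ such that $w=\bar g+Lv+\beta$ is positive and $\int w^{1/a}=1$. Expanding $w^{1/a}$ around $g$ gives $\int f^{1-a}(w-g)=O(\delta^2)$. Expanding the logarithm then gives
$$P_n\log(w/g)\ge\int w\,d\xi-C\delta^2=LT_s+\int(\bar g-g)\,d\xi+\Big(\beta+L\int v\Big)\xi[0,1]-C\delta^2.$$
The two middle terms have expected absolute value at most $C\delta n^{-1/2}\le C(\delta^2+1/n)$. ∎

The next lemma is needed only for very small $\lambda$.

**LEMMA 3.2.** *For every sample and every $\lambda>0$,*
$$\min\big(1,n^{-m}J(\hat g)\big)\le C(\hat h+n^{-m}).$$

**Proof.** We may assume that $L=J(\hat g)>2J(g)$. The function
$$\underline g(x)=\max_i\big(\hat g(Y_i)-L|x-Y_i|^m\big)_+$$
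lies below $\hat g$, agrees with it at the observations, and has $J(\underline g)\le L$. If $\underline g\ne\hat g$, adding a positive constant to $\underline g$ would restore the total mass and improve the criterion. Hence $\hat g=\underline g$.

Put $v=\hat g-g$, so that $J(v)\le3L/2$. The points $x$ at distance at least $1/(4n)$ from the sample form a set of measure at least $1/2$. At such a point, either $\hat g(x)=0$ and $|v(x)|\ge c$, or
$$v(Y_i)-v(x)\ge Lr^m/2\qquad\text{for some } i,\ \text{ where } r=|x-Y_i|\ge1/(4n).$$
In the second case, $|v|\ge Lr^m/8$ on a fraction $12^{-1/m}$ of the interval between $x$ and $Y_i$.

Thus the Hardy–Littlewood maximal function of $v$ is at least $c\min(1,Ln^{-m})$ on a set of measure $1/2$. The weak type inequality gives $\|v\|_1\ge c\min(1,Ln^{-m})$, and (3.1) finishes the proof. ∎

Put $\Phi(D)=(1+D)^{2/(1-2m)}$ if $m<1/2$, and $\Phi(D)=\exp(D)$ if $m=1/2$.

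**THEOREM 3.1.** *Suppose that Assumption 2.1 holds. For $\lambda>0$, let $D=(\lambda_n^*(f)-\lambda)_+/\varepsilon_n^2$. Then*
$$R_n(\lambda,f)\le C\varepsilon_n^2\,\Phi(CD)+C\big(\lambda-\lambda_n^*(f)\big)_+. \tag{3.2}$$
*If $D\ge C$, then also*
$$R_n(\lambda,f)\ge c\,\varepsilon_n^2\,\Phi(cD). \tag{3.3}$$

**Proof.** Let $t$ be the smallest number in $[1/n,s_n]$ with $\Lambda(t)\ge\lambda$, and let $t=s_n$ if there is none. By (2.8), (2.9) and $\Lambda(1/n)\le Ce(1/n)$, we have $\psi(s_n/t)\asymp1+D$. Since $1/(nt)=\varepsilon_n^2s_n/t$, it follows that
$$c\,\varepsilon_n^2\,\Phi(cD)\le\frac1{nt}\le C\varepsilon_n^2\,\Phi(CD). \tag{3.4}$$
Let $u=\max(t/K,1/n)$. If $t>K/n$, then $\Lambda(t)\le\lambda$. In that case Lemma 2.2(ii) and (iii) give
$$P(N_u>\lambda)\le2\exp(-c/s_n)\le C\varepsilon_n^2. \tag{3.5}$$

*The upper bound.* If $t\le K/n$, then (3.2) follows from (3.4), because $\hat h^2\le2$. Otherwise apply Lemma 3.1(i) at scale $u$, and Lemma 3.1(ii) at scale $s_n$ with $g_1=g$ and $L=J(g)/(2^m-1)$. On the event $N_u\le\lambda$ we obtain
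$$\hat h^2\le C\big(Z_u^2+V_u+V'+(\lambda-T_{s_n})_+\big). \tag{3.6}$$
The first three terms have mean at most $C/(nt)$. By Lemma 2.2 and (2.9), the last has mean at most $(\lambda-\lambda_n^*(f))_++C\varepsilon_n^2$. With (3.4) and (3.5), this proves (3.2).

*The lower bound.* When $D$ is large, $s_n/t$ is large and $\Lambda(t)\ge\lambda$. Let $s=K^jt$, where the constant $j$ is chosen so that Lemma 2.2(i) and (ii) give
$$ET_s-\lambda\ge(cj-C)e(s)\ge2e(s).$$
Apply Lemma 3.1(ii) with $g_1=g$ and $L=\tau(s_n/s)^{m+1/2}$, where $\tau$ is a small constant. Once $D$ is large enough, $s\le s_n$ and $L\ge J(g)/(2^m-1)$. We have
$$\delta=2\tau(ns)^{-1/2},\qquad Le(s)=\frac{\tau}{ns},\qquad EV'\le\frac{C(\tau^2+s)}{ns}.$$
By Lemma 2.2(iii) and Markov's inequality, with probability at least $0.9$,
$$\hat M\ge\frac{\tau}{2ns}=:\frac{c_1}{nt}.$$

Next, $EV_u\le C(t/s_n)^{m+1/2}/(nt)$, which is a small multiple of $1/(nt)$ when $D$ is large. Lemma 3.1(i) therefore gives, with probability at least $0.7$,
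$$\frac{c_1}{2nt}\le(N_u-\lambda)_+J(\hat g)+C(nt)^{-1/2}\hat h.$$
If $t>K/n$, then (3.5) shows that $\hat h\ge c(nt)^{-1/2}$ with probability at least $1/2$. If $t\le K/n$, then $N_u\le Cn^{-m}$, so either $\hat h\ge c$ or $n^{-m}J(\hat g)\ge c$. By Lemma 3.2, the second alternative also implies $\hat h\ge c$. Now (3.3) follows from (3.4). ∎

For $m<1/2$ and $D\ge C$, the two bounds match:
$$R_n(\lambda,f)\asymp\big[n^m(\lambda_n^*(f)-\lambda)\big]^{2/(1-2m)}.$$
We now show that the second term of (3.2) cannot be improved in the worst case.

**THEOREM 3.2.** *There is $b=b(m,a,B)>0$ with the following property. If $f_0$ is a density with $J(f_0)\le b$, then $f_0\in\mathscr F_B$. If also $\Delta=\lambda-\lambda_n^*(f_0)\ge C\varepsilon_n^2$, then*
$$\sup_{f\in\mathscr F_B}R_n(\lambda,f)\ge c\min(1,\Delta).$$

**Proof.** Let $\beta=B/(7+7B)$ and $b\le\beta/2$. For a small constant $\tau$, let $k$ be the least positive integer with $k^{-2m}\le\tau\min(1,\Delta)$. Take
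$$f(y)=f_0(y)+\beta k^{-m}\sin(2\pi ky).$$
Then $J(f)\le7\beta$ and $f\ge1-J(f)$, so $f\in\mathscr F_B$. The same reasoning applies to $f_0$.

A shift by half a period gives
$$\int_0^{1/2}\big|f\big(y+1/(2k)\big)-f(y)\big|\,dy\ge\beta k^{-m}/4.$$
The same integral for $g$ is thus at least $c_1k^{-m}$, where $c_1>0$ does not depend on $b$ or $\tau$. For $\hat g$ it is at most $J(\hat g)k^{-m}$. By (3.1),
$$J(\hat g)\ge c_1-Ck^m\hat h. \tag{3.7}$$

On the other hand,
$$|\lambda_n^*(f)-\lambda_n^*(f_0)|\le C\rho_nk^{-m}\le C\varepsilon_n\Delta^{1/2}.$$
If $\Delta/\varepsilon_n^2$ is large, Lemma 2.2 and (2.9) show that, with probability at least $0.9$,
$$N_{s_n}\le\lambda-\Delta/2\qquad\text{and}\qquad T_{s_n}\ge\lambda-2\Delta.$$
Apply both parts of Lemma 3.1 with $s=s_n$, $g_1=f_0^a$ and $L=Cb$. On this event,
$$J(\hat g)\le4L+C\big(Z_{s_n}^2+V_{s_n}+V'\big)/\Delta.$$
The last term has mean at most $C(\tau+\varepsilon_n^2/\Delta)$. So for small $b$ and $\tau$ and large $\Delta/\varepsilon_n^2$, we have $J(\hat g)\le c_1/2$ with probability at least $1/2$. In that case (3.7) gives $\hat h^2\ge ck^{-2m}\ge c\min(1,\Delta)$. ∎

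**COROLLARY 3.1.** *Let $0<m\le1/2$, $0<a<1$ and $B>0$.*

(i) *If $a=1-m$, a non-random sequence $\lambda_n$ satisfies*
$$\sup_{f\in\mathscr F_B}R_n(\lambda_n,f)=O(\varepsilon_n^2)$$
*if and only if $\lambda_n=\kappa_m\rho_n+O(\varepsilon_n^2)$.*

(ii) *If $a\ne1-m$, then*
$$\inf_{\lambda>0}\ \sup_{f\in\mathscr F_B}R_n(\lambda,f)\asymp\rho_n.$$

**Proof.** (i) Here $\lambda_n^*(f)=\kappa_m\rho_n$ for every $f$. Sufficiency follows from (3.2). Necessity follows from (3.3) and Theorem 3.2, both applied to the uniform density.

(ii) The upper bound is (3.2) with $\lambda=C\rho_n$. For the lower bound, note that $u^{1-m-a}$ is strictly convex or strictly concave. Take the uniform density and one fixed non-uniform density with $J\le b$. By Jensen's inequality, their critical coefficients differ by $2c_1\rho_n$ for some $c_1>0$.

Every $\lambda$ is then at least $c_1\rho_n$ above the smaller coefficient or at least $c_1\rho_n$ below the larger one. Recall that $\rho_n/\varepsilon_n^2\to\infty$. In the first case apply Theorem 3.2. In the second apply (3.3) and $\Phi(D)\ge D$. ∎

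**COROLLARY 3.2.** *Let $\tilde f$ be the histogram with $\lceil1/s_n\rceil$ equal cells, and put*
$$\hat\lambda=\kappa_m\rho_n\int\max(\tilde f,1/n)^{1-m-a}.$$
*For all $0<m\le1/2$, $0<a<1$ and $B>0$,*
$$\sup_{f\in\mathscr F_B}E_f\,h^2(\hat f_{\hat\lambda},f)\le C\varepsilon_n^2.$$

**Proof.** By Bernstein's inequality, $\|\tilde f-f\|_\infty\le C\varepsilon_n\log n$ outside an event of probability $1/n$. Off that event,
$$|\hat\lambda-\lambda_n^*(f)|\le C\rho_n\varepsilon_n\log n\le\varepsilon_n^2.$$
In the proof of (3.2), define $t$ and $u$ for the coefficient $\lambda_n^*(f)-\varepsilon_n^2$. The variables in Lemma 3.1 do not depend on $\lambda$. So, outside the event in (3.5), inequality (3.6) holds simultaneously for all $\lambda$ within $\varepsilon_n^2$ of $\lambda_n^*(f)$. Taking expectations gives the result. ∎

**Remark.** We have no closed form for $\kappa_m$. In Corollary 3.1(i), $\kappa_m\rho_n$ may be replaced by $\ell_n(s_n)$, which can be simulated from uniform samples.

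## 4. Example: the square root density

Let $a=1/2$, as in [16].

For $m<1/2$, every ball $\{J(f^{1/2})\le B_1\}$ with $B_1>0$ contains some $\mathscr F_B$. By Corollary 3.1(ii), no non-random coefficient improves the worst-case rate $n^{-m/2}$ on such a ball. The rate in [16] is thus exact for the estimate, but it is not minimax. Moreover, for a fixed $f\in\mathscr F_B$ and $\lambda_n=\tau n^{-m}$, Theorem 3.1 shows that the risk tends to zero if and only if
$$\tau\ge\kappa_m\int f^{1/2-m}.$$

For $m=1/2$, the square root is the pivotal power. Take $\lambda_n=\tau n^{-1/2}\log n$, which has the order proposed in [16]. By Theorems 3.1 and 3.2, the worst-case risk over $\mathscr F_B$ is

* of order $n^{-1/2}\log n$ if $\tau>\kappa_{1/2}$;
* of the minimax order $n^{-1/2}$ if $\tau=\kappa_{1/2}$;
* at least $cn^{-1/2+c(\kappa_{1/2}-\tau)}$ for large $n$ if $0<\tau<\kappa_{1/2}$.

Exactly one value of the constant removes the logarithm. This requires the lower bound on the density, as the last theorem shows.

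**THEOREM 4.1.** *Let $m=a=1/2$. There are $B_1,c>0$ such that, for all large $n$,*
$$\inf_{\lambda>0}\ \sup_{f:\,J(f^{1/2})\le B_1}R_n(\lambda,f)\ge cn^{-1/2}\log n.$$

**Proof.** Write $\kappa=\kappa_{1/2}$. If $\lambda\le\kappa\rho_n/2$, apply (3.3) to the uniform density. So let $\lambda>\kappa\rho_n/2$.

Suppose that $g=f^{1/2}$ is continuous and vanishes outside $[0,\sigma]$, where $\sigma=2^{-i}$. Put $\xi=g^{-1}(P_n-P)$ on $\{g>0\}$. For a power of two $j\in[n,2n)$, let
$$S=\sum_{|Q|>1/j}|Q|^{1/2}|\xi(Q')-\xi(Q'')|+j^{-1/2}\|\xi\|_{TV},$$
the sum being over dyadic intervals. The Haar expansion and $\int\hat g\le1$ give $\int\hat g\,d\xi\le SJ(\hat g)+|\xi[0,1]|$. Since $\log u\le u-1$ and $\int\hat gg\le1$,
$$\hat M\le(S-\lambda)J(\hat g)+|\xi[0,1]|. \tag{4.1}$$
We have $E\xi(Q)^2\le|Q\cap[0,\sigma]|/n$ and $E\|\xi\|_{TV}\le2$. Hence $ES\le C_0(\sigma\rho_n+n^{-1/2})$ for an absolute constant $C_0$. Fix $\sigma$ with $C_0\sigma\le\kappa/100$. For large $n$, we then have $P(S\le\lambda/2)\ge0.9$.

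Fix a Lipschitz function $g_1\ge0$ with $\|g_1\|_2=1$ that vanishes outside $[0,\sigma]$ and is a positive constant on $[0,\sigma/2]$. Let $\beta\ge1$, and take
$$f(y)=g_1(y)^2+\beta k^{-1/2}\sin(4\pi ky/\sigma)\,1_{[0,\sigma/2]}(y).$$
Here $k$ is the least positive integer with $\beta^2/k\le\tau\min(1,\lambda)$, and $\tau$ is fixed so small that $f\ge g_1^2/2$. The constants in the next two displays may depend on $\sigma$, $g_1$ and $\tau$, but not on $\beta$.

The shift by half a period used for (3.7) gives
$$J(g)\le C\beta,\qquad J(\hat g)\ge c\beta-Ck^{1/2}\hat h. \tag{4.2}$$
The variable $\log(g_1/g)(Y_1)$ is $O(\beta k^{-1/2})$. Its mean, which is minus one half of a Kullback–Leibler divergence, is $O(\beta^2/k)$. Thus
$$E|P_n\log(g_1/g)|+E|\xi[0,1]|\le C(\beta^2/k+n^{-1/2})\le C\lambda.$$

Now compare (4.1) with $\hat M\ge P_n\log(g_1/g)-\lambda J(g_1)$. With probability at least $1/2$ we obtain $J(\hat g)\le C_1$, where $C_1$ does not depend on $\beta$. Fix $\beta$ so that $c\beta\ge C_1+1$ in (4.2), and put $B_1=C\beta$. On the same event,
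$$\hat h^2\ge c/k\ge c\min(1,\lambda)\ge c\rho_n.\qquad∎$$
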